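\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Attaining the System Optimum by Private Information Is Undecidable in Routing Games with Two Fleets and Selfish Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a planner who observes the random state $W$ of a transportation network can induce the system-optimum flow by sending private messages to coordinated fleets and selfish users. The set of states is finite, delays are convex and increasing, and all populations have unit mass and share an origin and a destination. With one fleet, a number of messages polynomial in the numbers of states and paths is enough, and the question is decidable for rational polynomial delays. We prove that with two fleets and selfish users it is undecidable. This holds on a fixed network of parallel links with delays $f_e+b_e(W)$, where every policy has unique equilibrium flows. The optimum may require infinitely many messages, and when finitely many suffice their number has no computable bound. If the number $n$ of links grows, approximating the least achievable cost within an inverse polynomial in $n$ is PSPACE-hard, and reaching this accuracy can take $2^{\Omega(\sqrt n)}$ messages. For two fleets without selfish users and with rational affine delays, the question is decidable again.
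\end{abstract}

\section{Introduction}
A planner who knows more than travelers about incidents or weather can influence traffic by choosing what each traveler is told. This is an instance of information design \cite{KG,BM}, and it has received much attention in non-atomic routing games \cite{Das,TT,ZS,ACC}. The basic question is whether some policy of private messages makes the system-optimum flow an equilibrium. When all users are selfish, the question has a finite answer. Necessary and sufficient conditions are given in \cite{ACC} for affine delays and an injective link-path incidence matrix. For finitely many states and polynomial delays, the design problem reduces to polynomial optimization \cite{ZS}.

Roads are also used by fleets, whose coordinators minimize the total travel time of their own vehicles \cite{Harker,Toso}. Ambrogio, Cianfanelli, Como and Frasca \cite{ACCF} introduced a Bayesian routing game in which one fleet and a selfish population receive private messages. They gave conditions for existence and uniqueness of the equilibrium, so that a planner can predict the effect of a policy, and left the design problem open. They also remarked that their model gives finitely many messages to a coordinator who has a continuum of actions, and regarded this as a loss of generality.

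We determine what this restriction costs, and the answer depends on the number of fleets. With one fleet it costs nothing: a best policy needs at most $|\mc W|+|\mc P|^2$ messages for the coordinator, where $\mc W$ and $\mc P$ are the sets of states and paths (Theorem~\ref{thm:one}). With a second fleet, \emph{no algorithm can decide whether the system optimum is attainable} (Theorem~\ref{thm:und}). This is true both for arbitrary and for finite message sets. It holds on a fixed, though large, network of parallel links with unit slopes, where only the free-flow travel times are random. Hence no finite system of polynomial conditions can characterize optimality for two fleets and selfish users.

Undecidability concerns exact optimality, and for rational affine delays the least achievable cost can still be approximated (Proposition~\ref{prp:approx}). However, as the number of links grows, inverse-polynomial accuracy is PSPACE-hard and can require superpolynomially many messages (Theorem~\ref{thm:pspace}). The selfish users are essential for undecidability with rational affine delays: without them the two-fleet problem is decidable (Proposition~\ref{prp:two}).

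Earlier hardness results for information design in routing are at the level of NP, such as the one for public signals in \cite{BCKS}. With finitely many players and actions, the design problem is a linear program \cite{BM}. The closest results concern infinite supports. Stein, Ozdaglar and Parrilo \cite{SOP} showed that extreme correlated equilibria of polynomial games can have infinite support, so that finitely many moments do not describe the set of correlated equilibria. Arieli, Babichenko, Sandomirskiy and Tamuz \cite{ABST} found extreme joint distributions of two agents' posteriors with infinite support. These results do not rule out a decision procedure. We know of no earlier undecidability result for one-shot information design with expected-utility receivers and finitely many states. Our proof forces the beliefs of the two coordinators to form a chain, as in Rubinstein's electronic mail game \cite{Rub}, and makes this chain run a counter machine.

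Section~II presents the model. Section~III treats the decidable cases, shows that routing games can impose linear constraints on the coordinators' beliefs, and derives the two hardness theorems. Section~IV concludes.

\section{Model}

\subsection{Transportation network}
We use the setting of \cite{ACCF}, with $k\in\{1,2\}$ fleets. The network is a finite directed multigraph with link set $\mc E$, an origin and a destination. Let $\mc P\neq\emptyset$ be the set of simple paths between them, and let $A$ be the link-path incidence matrix. We write $\Delta_{\mc P}$ for the probability simplex on $\mc P$ and $\delta^{(i)}$ for the $i$-th unit vector. The set of unit flows is $\mc F=A\Delta_{\mc P}$. Each fleet has unit mass, and so does the selfish population.

The state $W$ takes values in a finite set $\mc W$ and has a commonly known prior with full support. The delay $\tau_e(w,f_e)$ of link $e$ is nonnegative, continuously differentiable, strictly increasing and convex in the aggregate flow $f_e$. The total travel time
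\[
C(w,f)=\sum_{e}f_e\,\tau_e(w,f_e)
\]
is then strictly convex in $f$. Its minimizer $f^*(w)$ over $(k+1)\mc F$ is the \emph{system optimum}.

Delays are \emph{affine} if $\tau_e(w,f_e)=a_e(w)f_e+b_e(w)$. A game with polynomial delays is \emph{rational} if their coefficients and the prior are rational. All our negative results concern the following class.

\begin{definition}
A \emph{parallel game} has two fleets, a selfish population, and $n$ parallel links with delays $\tau_e(w,f_e)=f_e+b_e(w)$.
\end{definition}

\subsection{Information}
A \emph{policy} consists of standard Borel message sets $\mc M_1,\dots,\mc M_k,\bar{\mc M}$ and a joint law of $(W,M_1,\dots,M_k,\Pi)$ that agrees with the prior. Coordinator $i$ observes $M_i\in\mc M_i$. The random probability measure $\Pi$ on $\bar{\mc M}$ is the distribution of messages across the selfish population. Each selfish user observes a message $\bar M$ whose conditional law given $(W,M_1,\dots,M_k,\Pi)$ is $\Pi$.

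A policy is \emph{finite} if all message sets are finite and $\Pi$ takes finitely many values. It is \emph{simple} if, in addition, $\Pi$ is a function of $(W,M_1,\dots,M_k)$. The policies in \cite{ACCF} are the simple ones with $k=1$.

\subsection{Bayesian equilibria}
Strategies are measurable maps $x^i:\mc M_i\to\mc F$ and $y:\bar{\mc M}\to\Delta_{\mc P}$. They induce the flows
\[
X^i=x^i(M_i),\qquad Y=\int y\,d\Pi,\qquad F=\sum_iX^i+AY .
\]
The path travel times and the marginal costs of fleet $i$ are
\[
T_p=\sum_eA_{ep}\tau_e(W,F_e),\qquad G^i_e=\tau_e(W,F_e)+X^i_e\,\tau_e'(W,F_e).
\]

\begin{definition}
The strategies form a \emph{Bayesian equilibrium} if:
\begin{enumerate}
\item each $x^i$ minimizes $\E[\sum_eX^i_e\tau_e(W,F_e)]$, given the other strategies;
\item almost surely, $y_p(\bar M)>0$ implies $\E[T_p-T_{p'}\mid\bar M]\le0$ for every path $p'$.
\end{enumerate}
The \emph{cost} of the equilibrium is $\E[C(W,F)]$, and its \emph{excess} is $\E[C(W,F)-C(W,f^*(W))]$. The optimum is \emph{attainable} if some policy has an equilibrium with zero excess.
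\end{definition}

By convexity, condition 1) is equivalent to
\begin{equation}\label{eq:foc}
\E[G^i\cdot(A\delta^{(p)}-X^i)\mid M_i]\ge0\quad\text{a.s., for all }p\in\mc P .
\end{equation}
An \emph{outcome} is a law of $(W,X^1,\dots,X^k,Y)$ that agrees with the prior. Its \emph{direct policy} has $M_i=X^i$, $\bar{\mc M}=\mc P$ and $\Pi=Y$. The next lemma adapts two standard facts, the revelation principle \cite{BM,ACC} and the potential of affine games \cite{CCS}.

\begin{lemma}\label{lem:rev}
(i) An outcome arises from an equilibrium of some policy if and only if it is \emph{obedient}, that is,
\begin{equation}\label{eq:ob}
\E[G^i\cdot(A\delta^{(p)}-X^i)\mid X^i]\ge0\ \text{ a.s.},\qquad \E[Y_p(T_p-T_{p'})]\le0,
\end{equation}
for all $i,p,p'$. In that case it arises from its direct policy.

(ii) If delays are affine, every policy has an equilibrium, and the flows $X^1,\dots,X^k,F$ are almost surely unique.
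\end{lemma}
\begin{proof}
(i) The first inequality follows by conditioning \eqref{eq:foc} on $X^i$. The second follows from $\E[Y_p(T_p-T_{p'})]=\E[y_p(\bar M)(T_p-T_{p'})]$. Conversely, \eqref{eq:ob} says that following the messages of the direct policy is an equilibrium.

(ii) The equilibrium conditions are the first-order conditions for minimizing
\begin{equation}\label{eq:pot}
\Psi=\E\sum_e\Big[\frac{a_e(W)}2\Big(F_e^2+\sum_i(X^i_e)^2\Big)+b_e(W)F_e\Big].
\end{equation}
The strategies form a closed, bounded, convex subset of an $L^2$ space, on which $\Psi$ is convex and continuous. Hence a minimizer exists. Uniqueness holds because $\Psi$ is strongly convex in $(X^1,\dots,X^k,F)$.
\end{proof}

\begin{ex}\label{ex}
Consider a parallel game with $\tau_1=f_1+1+W$ and $\tau_2=f_2+1$, where $W=\pm1$ with equal probability. The optimum has $f_1^*-f_2^*=-W/2$. Tell the selfish users nothing. If both coordinators learn $W$, they overreact and $F_1-F_2=-2W/3$. If only the first one learns $W$, the equilibrium is $X^1_1=1/2-W/4$ and $X^2_1=Y_1=1/2$, which is optimal. The benefit of informing only some players is known in other games \cite{SY}. Below we construct shocks that \emph{must} be revealed to exactly one coordinator.
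\end{ex}

\section{Main results}
We first identify what can be computed. We then introduce an auxiliary feasibility problem for the beliefs of two agents, embed it in parallel games, and use it to prove the hardness theorems.

\subsection{When finitely many messages suffice}
A single coordinator imposes one set of constraints per message, while the selfish users impose finitely many constraints in total. This permits a Carath\'eodory argument of the kind used in constrained persuasion \cite{DS} and, for selfish users alone, in \cite{ZS}.

\begin{theorem}\label{thm:one}
Let $k=1$ and $K=|\mc W|+|\mc P|^2$. The least cost over all policies and their equilibria is achieved by a finite policy with $|\mc M_1|\le K$ and $\bar{\mc M}=\mc P$. If the optimum is attainable, this policy can be taken simple. For rational games with polynomial delays, attainability is decidable.
\end{theorem}
\begin{proof}
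Consider the pairs $(x,\lambda)$, where $x\in\mc F$ is a value of $X^1$ and $\lambda$ is any law of $(W,Y)$ such that
\begin{equation}\label{eq:local}
\int G^1\cdot(A\delta^{(p)}-x)\,d\lambda\ge0\quad\text{for all }p\in\mc P.
\end{equation}
These pairs form a weakly compact set. Map each pair to the vector of $\lambda$-integrals of the functions $\1_{\{W=w\}}$, of the functions $Y_p(T_p-T_{p'})$ for $p\ne p'$, and of $C(W,F)$. The image $\mc K$ is compact and lies in an affine space of dimension $K-|\mc P|<K$.

Conditioning on $X^1$ shows that the corresponding vector of an obedient outcome lies in the convex hull of $\mc K$. Its first block is the prior and its second block is nonpositive. Among all points of the convex hull with these two properties, choose one with least last coordinate. It is a convex combination of at most $K$ points of $\mc K$. The corresponding mixture is an obedient outcome of least cost, in which $X^1$ takes at most $K$ values. By Carath\'eodory's theorem again, each $\lambda$ in the mixture can be replaced by a law with at most $K+1$ atoms that has the same image and the same integrals in \eqref{eq:local}. The direct policy is then finite.

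If $F=f^*(W)$, then $AY=f^*(W)-X^1$ and each $T_p$ is a function of $W$. Replacing $Y$ by $\E[Y\mid W,X^1]$ preserves $F$ and \eqref{eq:ob}, and makes the policy simple. Finally, for polynomial delays, the existence of an obedient outcome with at most $K|\mc W|$ atoms and zero excess is a first-order sentence over the reals. It is therefore decidable \cite{Tarski}.
\end{proof}

\begin{prp}\label{prp:two}
Consider rational affine games with two fleets and no selfish users, so that $F=X^1+X^2$ and $f^*(w)$ is the minimizer over $2\mc F$. If the optimum is attainable, a finite policy attains it. Attainability is decidable.
\end{prp}
\begin{proof}
Each $f^*(w)$ is the unique solution of a rational convex quadratic program. Hence we can compute a positive integer $d$ such that every $df^*(w)$ is an integer vector. Take an obedient outcome with $X^1+X^2=f^*(W)$. The vector $\Xi$ of fractional parts of $dX^1$ is a function of $X^1$ and also a function of $X^2$. So, for almost every value of $\Xi$, the conditional law satisfies the first inequality in \eqref{eq:ob}. Under this law each $X^i$ takes at most $(d+1)^{|\mc E|}$ values.

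The prior is the mean of the corresponding conditional laws of $W$, so it is a convex combination of at most $|\mc W|$ of them. The same combination of the conditional outcomes is obedient and optimal, and uses at most $|\mc W|(d+1)^{|\mc E|}$ messages per fleet. Decidability follows from \cite{Tarski}.
\end{proof}

With affine delays, finite policies come arbitrarily close to the least cost even when two fleets and selfish users are present. The proof is a discretization, as in \cite{SPO}.

\begin{prp}\label{prp:approx}
In rational affine games, the least cost $C_{\min}$ over all policies is achieved, equals the infimum over finite policies, and can be computed to any prescribed accuracy.
\end{prp}
\begin{proof}
The first inequality in \eqref{eq:ob} can be tested against nonnegative continuous functions of $X^i$. Thus the obedient outcomes form a weakly compact set, and $C_{\min}$ is achieved. Define the regret of a finitely supported outcome as
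\[
\sum_i\max_{\tilde x:\mc F\to\mc F}\E[G^i\cdot(X^i-\tilde x(X^i))]+\sum_p\max_{p'}\E[Y_p(T_p-T_{p'})].
\]
Fix finite rational $h$-nets of $\mc F$ and $\Delta_{\mc P}$, with $h\le 1$. In an obedient outcome of least cost, round $Y$ and each $X^i$ separately to these nets. The result has regret at most $\kappa h$ and cost at most $C_{\min}+\kappa h$, for a constant $\kappa$ computable from the data.

Conversely, take any outcome on the nets with regret at most $\kappa h$. Under its direct policy, following the messages gives a value of \eqref{eq:pot} within $\kappa h$ of the minimum, by convexity. By strong convexity, the equilibrium flow of this policy is within $O(\sqrt h)$ of $F$ in $L^2$, and so the two costs differ by $O(\sqrt h)$.

Minimizing cost over the outcomes on the nets with regret at most $\kappa h$ is a finite linear program. We have shown that its value, and the equilibrium cost of the resulting finite policy, are $C_{\min}+O(\sqrt h)$ with computable constants.
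\end{proof}

\subsection{Auxiliary belief systems}
Consider the following experiment. An edge of a graph is drawn uniformly, and two agents are placed at its endpoints. Each agent knows its own vertex and has a posterior on the incident edges. We require the two posteriors to satisfy linear inequalities that depend on the edge. The words vertex and edge will always refer to this graph, and the word link to the transportation network.

\begin{definition}
A \emph{belief system} is a nonempty simple graph $(\mc Q,\mc S)$ without isolated vertices, together with a finite list of tests. Let $\mc S_q$ be the set of edges at vertex $q$. A \emph{type} at $q$ is a vector $\mu\in[0,1]^{\mc S_q}$. A \emph{test} on the edge $s=\{q,r\}$ is an inequality
\[
\ell(\mu,\mu')=\ell_0+\sum_{s'\in\mc S_q\setminus\{s\}}\ell_{s'}\mu_{s'}+\sum_{s'\in\mc S_r\setminus\{s\}}\ell_{s'}\mu'_{s'}\le0
\]
on a type $\mu$ at $q$ and a type $\mu'$ at $r$, with rational coefficients in $[-2,2]$. We set $\ell_{s'}=0$ for all other edges, including $s$. The \emph{size} $N$ of the system is $|\mc Q|+1$ plus the number of tests.
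\end{definition}

\begin{definition}
For $\eta\ge0$, an \emph{$\eta$-solution} consists of finite measures $\rho_q$ on the types at each vertex $q$, and measures $\gamma_s$ on the pairs of types at the endpoints of each edge $s$, such that:
\begin{itemize}
\item[(B1)] the mass of $\gamma_s$ lies in $[1-\eta,1]$;
\item[(B2)] for each endpoint $q$ of $s$ and each Borel set $B$ of types at $q$,
\[
\Big|\gamma_s(\text{the type at $q$ is in }B)-\int_B\mu_s\,d\rho_q(\mu)\Big|\le\eta;
\]
\item[(B3)] $\ell\le\eta$ holds $\gamma_s$-almost everywhere, for every test $\ell$ on $s$.
\end{itemize}
It \emph{uses at most $K$ types} if some set of $K$ types carries all the $\rho_q$ and all marginals of the $\gamma_s$. A $0$-solution is \emph{proper} if the $\rho_q$ are carried by countably many probability vectors.
\end{definition}

\begin{remark}\label{rem:fill}
If all tests on $s$ have $\ell_0=0$, the pair $(\delta^{(s)},\delta^{(s)})$ passes them. This pair corresponds to announcing $s$ publicly. When constructing a proper solution, we may therefore leave such a $\gamma_s$ with mass below one. The missing mass is put on this pair, and is added to the $\rho$-mass of $\delta^{(s)}$ at both endpoints. At a leaf, $\delta^{(s)}$ is the only probability vector, and we leave it implicit.
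\end{remark}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:red}
There is an absolute constant $c\ge1$ with the following property. From a belief system of size $N$ one can construct in polynomial time a rational parallel game, with $n=100N$ links and $4|\mc S|+n$ states, such that:
\begin{itemize}
\item[(i)] if the system has a proper solution, the optimum is attainable, and it is attained by a simple policy if the solution uses finitely many types;
\item[(ii)] every equilibrium with excess $\varepsilon\in[0,1]$ yields an $\eta$-solution, with $\eta=n^c\varepsilon^{1/c}$, that uses at most $|\mc M_1|+|\mc M_2|$ types.
\end{itemize}
The network, the states and the prior depend only on the graph and the number of tests. The intercepts $b_e(w)$ lie in $[0,n+3]$ and are affine functions of the test coefficients.
\end{theorem}

The idea is that, at the optimum, the flow of each fleet is an affine image of its posterior. The selfish users must fill the gap between these two flows and $f^*(W)$. Nonnegativity of the gap on a link is then a linear constraint on the two posteriors.

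\begin{proof}
\emph{Construction.} A \emph{regular state} is a vector $w\in\{-1,0,3\}^{\mc Q}$ whose support $s(w)$ is an edge. The event $R$ that $W$ is regular has probability $1/2$. Given $R$, the edge $S=s(W)$ is uniform. Its two entries, called \emph{coins}, are drawn independently, and equal $3$ with probability $1/4$ and $-1$ with probability $3/4$. Coins have mean zero.

For each link $e$ there is also a \emph{blocking state}, of probability $1/(2n)$, in which $b_e=0$ and $b_{e'}=n+3$ for $e'\ne e$. Its optimum is $3\delta^{(e)}$.

Each link $e$ carries a function $\psi_e$ of the regular state. There are four kinds of links:
\begin{itemize}
\item for each vertex $q$, a link with $\psi_q(w)=w_q$;
\item one link $*$ with $\psi_*(w)=\sum_qw_q$;
\item for each test $\ell$, on an edge $\{q,r\}$, a link with $\psi_\ell(w)=(\ell_0+\ell_{s(w)}-9-w_qw_r)/50$;
\item $99N$ padding links with $\psi_e(w)=-(50N+\Sigma(w))/(99N)$, where $\Sigma$ is the sum of the previous $N$ functions.
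\end{itemize}
Let $\mc E_0$ be the set of links of the first two kinds. We have $|\psi_\ell|\le22/50$ and $|\Sigma|\le6N$, so $\psi_e\in[-56/99,-44/99]$ on padding links. In particular, $1+\psi_e>0.4$ outside $\mc E_0$. Moreover, $\psi_e\in[-2,6]$ on all links, and $\sum_e\psi_e=-n/2$. In regular states, set
\begin{equation}\label{eq:fstar}
f_e^*(w)=\frac2n\big(2+\psi_e(w)\big),\qquad b_e(w)=1-2f^*_e(w).
\end{equation}
Since $n\ge300$, we have $0\le f^*_e\le16/n<1/4$. The entries of $f^*(w)$ sum to $3$, and all marginal social costs $2f_e^*+b_e$ equal $1$. Hence $f^*(w)$ is indeed the system optimum.

For any policy, working conditionally on $R$, define
\[
\psi^i_e=\E[\psi_e(W)\mid M_i],\qquad V^i=\E[W\mid M_i],\qquad \mu^i_s=\P(S=s\mid M_i),\qquad D_e=\psi_e(W)-\psi_e^1-\psi_e^2 .
\]
For a test $\ell$ on $s=\{q,r\}$, this gives
\begin{equation}\label{eq:test}
-50D_\ell=\Big[\ell_0+\sum_{s'}\ell_{s'}(\mu^1_{s'}+\mu^2_{s'})-\ell_S\Big]-(9-W_qW_r)-\sum_{i=1}^2\E[W_qW_r\mid M_i].
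\end{equation}
Let $J_s$ be the event $\{W_q=W_r=3\}$. Given $R$, it has probability $1/(16|\mc S|)$.

\smallskip
\emph{Proof of (i).} In the blocking state of link $e$, both coordinators are told the state, and all traffic is sent to $e$. In a regular state with edge $s$, the planner draws a pair of types from $\gamma_s$, independently of the coins. It assigns the two endpoints to the two coordinators uniformly at random. The coordinator at $q$, with type $\mu$, receives the message $(q,\mu,W_q)$.

By (B2), the joint probability of this message and of the edge $s\in\mc S_q$ is proportional to $\mu_s$. So the coordinator's posterior on the edge is $\mu$, and the coin at the other endpoint keeps its prior law. Hence $V^i=W_q\delta^{(q)}$, and the last sum in \eqref{eq:test} vanishes for every test. In regular states, define
\[
X^i_e=\frac2n(1+\psi^i_e),\qquad Y=f^*(W)-X^1-X^2=\frac2nD .
\]
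Each $X^i$ is a unit flow, because $\psi^i_e\ge-1$ for all $e$, including $e=*$.

We check that $Y\ge0$. On $\mc E_0$ we have $D_e=0$. On padding links, $D_e\ge(88-56)/99$. Now take a test $\ell$ on $s=\{q,r\}$. On $J_s$, the right side of \eqref{eq:test} is the value of $\ell$ at the two drawn types, which is nonpositive by (B3). Off $J_s$, the bracket is at most $8$ and $9-W_qW_r\ge8$. Thus $D_\ell\ge0$, and $Y$ is a unit flow.

The planner recommends links to the selfish users in the proportions $\Pi=Y$. If everybody complies, $F=f^*(W)$. In regular states $G^i_e=1+X^i_e-f^*_e(W)$, whose conditional mean given $M_i$ is $1-2/n$ on every link. In the blocking state of $e$, the marginal cost is $4$ on $e$ and $n+3$ elsewhere. So \eqref{eq:foc} holds. Travel times lie in $[0,1]$ in regular states, and therefore
\[
\E[Y_e(T_e-T_{e'})]\le\frac12+\frac{3-(n+3)}{2n}=0\qquad\text{for }e'\neq e.
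\]
Hence the selfish users also comply. Finally, $Y$ is a function of $(W,M_1,M_2)$, so the policy is simple if there are finitely many types.

\smallskip
\emph{Proof of (ii).} Call a number \emph{small} if its absolute value is at most $n^c\varepsilon^{1/c}$. The absolute constant $c$ will be increased finitely many times. Write $U\approx U'$ if $\E|U-U'|$ is small. Saying that this holds \emph{on an event} means that both sides are multiplied by its indicator.

All random variables below are bounded by a fixed power of $n$. The relation $\approx$ is therefore preserved by products, conditional expectations, and sums of polynomially many terms. If $\E U^2$ is small, then $U\approx0$. If $U\approx0$, Markov's inequality shows that $|U|$ is small outside an event of small probability. For $\varepsilon=0$, the relation $\approx$ is almost sure equality.

\emph{Step 1: fleet flows are projections of posterior means.} Since $C(w,f)-C(w,f^*(w))\ge\|f-f^*(w)\|_2^2$, we have $F\approx f^*(W)$. Let $R_i=\{\max_eX^i_e\le1/2\}$, an event determined by $M_i$. On $R\setminus R_i$, some link has $F_e-f_e^*>1/4$. On $R_i\setminus R$, a flow of at least $1/2$ uses links with $f_e^*=0$. Hence $\1_{R_i}\approx\1_R$.

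Let $\bar f^i=\E[f^*(W)\mid M_i,R]$, viewed as a function of $M_i$, and let $\tilde X^i$ be its Euclidean projection on the simplex $\mc F$. By \eqref{eq:foc},
\[
\E[\1_{R_i}G^i\cdot(\tilde X^i-X^i)]\ge0 .
\]
By \eqref{eq:fstar}, the left side differs by a small amount from
\[
\E[\1_R(X^i-\bar f^i)\cdot(\tilde X^i-X^i)]\le-\E[\1_R\|\tilde X^i-X^i\|_2^2],
\]
where we used the projection inequality. So $X^i\approx\tilde X^i$ on $R$. From now on, all probabilities are conditional on $R$.

\emph{Step 2: the selfish users avoid $\mc E_0$.} The projection has the form
\[
\tilde X^i_e=\frac2n(1+\psi^i_e-\theta^i)^+,\qquad\text{where}\quad\sum_e(1+\psi^i_e-\theta^i)^+=\frac n2=\sum_e(1+\psi^i_e).
\]
This forces $\theta^i\ge0$. The only term $1+\psi^i_e$ that can be negative is that of link $*$, and it is at least $-1$. Since the $99N$ padding terms exceed $0.4$, we get $\theta^i<0.4$. Thus no term outside $\mc E_0$ is truncated, and
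\[
\frac n2\sum_{e\in\mc E_0}\big(f_e^*(W)-\tilde X^1_e-\tilde X^2_e\big)+(n-|\mc E_0|)(\theta^1+\theta^2)=\sum_{e\in\mc E_0}D_e .
\]
The right side has mean zero, because coins do. On the left, $f^*(W)-\tilde X^1-\tilde X^2\approx Y\ge0$. It follows that $\theta^i\approx0$, and that $Y_e\approx0$ for $e\in\mc E_0$.

The equation defining $\theta^i$ now gives $(1+\psi^i_*)^+\approx1+\psi^i_*$. Hence $\tilde X^i_e\approx\frac2n(1+\psi_e^i)$ on every link, and
\begin{equation}\label{eq:gap}
D\approx\frac n2Y\ge0,\qquad V^1+V^2\approx W,\qquad \Big(-1-\sum_qV^i_q\Big)^+\approx0 .
\end{equation}

\emph{Step 3: each coordinator knows exactly one coin.} We use a bet in the spirit of the no-trade arguments of \cite{ABST}. Let $g(\xi)=4\xi^3-7\xi-1$. We claim that
\begin{equation}\label{eq:bet}
\xi\xi'\big(g(\xi)+g(\xi')\big)\ge|\xi\xi'|\qquad\text{if }\xi,\xi'\in[-1,3]\text{ and }\xi+\xi'\in\{-1,0,3\}.
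\end{equation}
There are three cases:
\begin{itemize}
\item if $\xi+\xi'=0$, then $\xi\xi'\le0$ and $g(\xi)+g(\xi')=-2$;
\item if $\xi+\xi'=-1$, then $\xi\xi'\ge0$ and $g(\xi)+g(\xi')=1+12\xi\xi'\ge1$;
\item if $\xi+\xi'=3$, then $0\le\xi\xi'\le9/4$ and $g(\xi)+g(\xi')=85-36\xi\xi'\ge4$.
\end{itemize}
Both sides of \eqref{eq:bet} are Lipschitz on $[-1,3]^2$. So the inequality holds at $(V^1_q,V^2_q)$ up to a constant times $|V^1_q+V^2_q-W_q|$. By \eqref{eq:gap}, $\E[V^1_qV^2_q\,g(V^1_q)]$ differs by a small amount from
\[
\E[V_q^1\,g(V^1_q)(W_q-V^1_q)]=0,
\]
and likewise with the coordinators exchanged. Therefore $\E|V^1_qV^2_q|$ is small, and $\min\{|V^1_q|,|V^2_q|\}\approx0$.

Let $\hat V^i$ be $V^i$ with its entries rounded to the nearest integers. By the last relation and \eqref{eq:gap}, $V^i\approx\hat V^i$. Moreover, there is an event $\Omega_0$, whose complement has small probability, on which $\hat V^1$ and $\hat V^2$ have disjoint supports, $\hat V^1+\hat V^2=W$, and $\sum_q\hat V_q^i\ge-1$ for both $i$.

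The sum $\sum_qW_q$ takes values in $\{-2,2,6\}$. On $\Omega_0\cap\{\hat V^2=0\}$ it equals $\sum_q\hat V^1_q\ge-1$, so it is at least $2$. On the other hand,
\[
\E\Big[\1_{\{\hat V^2=0\}}\sum_qW_q\Big]=\E\Big[\1_{\{\hat V^2=0\}}\sum_qV^2_q\Big]
\]
is small. Hence $\P(\hat V^2=0)$ is small, and by symmetry so is $\P(\hat V^1=0)$. Remove these two events from $\Omega_0$. On $\Omega_0$, each $\hat V^i$ now has exactly one nonzero entry.

\emph{Step 4: extracting a solution.} Let $H^i_q=\{\hat V^i=3\delta^{(q)}\}$, an event determined by $M_i$, and fix an edge $s=\{q,r\}$. On $H^i_q\cap\Omega_0$ we have $W_q=3$, and thus
\[
S\in\mc S_q,\qquad W_r=4\cdot\1_{J_s}-\1_{\{S=s\}},\qquad W_qW_r=3W_r .
\]
Also $V^i_r\approx0$ on $H^i_q$. Taking conditional expectations given $M_i$, we obtain on $H^i_q$
\begin{equation}\label{eq:post}
\mu^i_{s'}\approx0\ \text{ for }s'\notin\mc S_q,\qquad 4\,\P(J_s\mid M_i)\approx\mu^i_s,\qquad \E[W_qW_r\mid M_i]\approx0 .
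\end{equation}
On $H_q^i$, the \emph{type of coordinator $i$} is the restriction of $\mu^i$ to $\mc S_q$. On $J_s\cap\Omega_0$, exactly one of the events $H^1_q\cap H^2_r$ and $H^2_q\cap H^1_r$ occurs. This gives a type $\mu$ at $q$ and a type $\mu'$ at $r$.

By \eqref{eq:test} and \eqref{eq:post}, $\ell(\mu,\mu')\approx-50D_\ell$ on $J_s\cap\Omega_0$, for every test $\ell$ on $s$. By \eqref{eq:gap}, $-50D_\ell\approx-25nY_\ell\le0$. After removing a further event of small probability from $\Omega_0$, the positive part of $\ell(\mu,\mu')$ is therefore small everywhere on $J_s\cap\Omega_0$, for all edges and tests. Define
\begin{align*}
\gamma_s(\cdot)&=16|\mc S|\;\P\big(J_s\cap\Omega_0,\ (\mu,\mu')\in\cdot\big),\\
\rho_q(\cdot)&=4|\mc S|\sum_i\P\big(H^i_q,\ \text{the type of coordinator $i$ is in }\cdot\big).
\end{align*}
Then (B1) and (B3) hold with a small $\eta$. The middle relation in \eqref{eq:post} gives (B2), uniformly in the set $B$. Each message of a coordinator contributes at most one type.
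\end{proof}

\subsection{Undecidability}
We can now prove the main result. Recall that a problem is $\Sigma_1$-complete if it is many-one equivalent to the halting problem, and $\Pi_1$-complete if its complement is.

\begin{theorem}\label{thm:und}
There are a number $n$, a finite set of states and a rational prior such that the following holds for the parallel games on $n$ links with this prior, the rational intercepts $b$ being the input.
\begin{itemize}
\item[(i)] Attainability of the optimum is $\Pi_1$-complete, and hence undecidable.
\item[(ii)] Attainability by a finite policy is $\Sigma_1$-complete, and so is attainability by a simple policy. Both remain undecidable under the promise that the optimum is attainable.
\item[(iii)] In some of these games the optimum is attainable, but only if $\mc M_1$ or $\mc M_2$ is infinite. Among the games where a finite policy attains it, no computable function of $b$ bounds the number of messages needed.
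\end{itemize}
\end{theorem}
\begin{proof}
Non-attainability means $C_{\min}>\E[C(W,f^*(W))]$, which is semi-decidable by Proposition~\ref{prp:approx}. Attainability by a finite or simple policy is semi-decidable by enumerating the sizes and applying \cite{Tarski}. It remains to prove the lower bounds.

By Minsky's theorem \cite{Minsky}, there is a fixed program with two counters for which halting from the counter values $(m,0)$ is a $\Sigma_1$-complete property of $m$. Draw the program as a directed graph on its locations. An arc increments a counter, decrements a positive counter, checks that a counter is zero, or does nothing. The halting location has no outgoing arc and is not the initial one. At any other location, exactly one outgoing arc is enabled by the current counters. By subdividing arcs, we may assume that the underlying undirected graph is simple.

\emph{The belief systems.} Attach four pendant \emph{register edges}, numbered $0$ to $3$, to every location. Attach a pendant \emph{start edge} to the initial location. For a type $\mu$ at a location, let $u=(u_0,\dots,u_3)$ be its weights on the register edges, and let $\out(\mu)$ be its total weight on the outgoing arcs. The \emph{code} of the counter values $(\kappa_1,\kappa_2)$ at time $t$ is
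\[
u=\tfrac1{10}\,(1,\,2^{-\kappa_1},\,2^{-\kappa_2},\,2^{-t}).
\]
On an arc, primes refer to the type at its head, and an equality stands for two tests. Every arc has the tests $u_0'=u_0$ and $2u_3'=u_3$ and, for $j=1,2$,
\[
\begin{array}{ll}
2u_j'=u_j&\text{if it increments counter }j,\\
u_j'=2u_j\le u_0&\text{if it decrements counter }j,\\
u_j'=u_j=u_0&\text{if it checks that counter $j$ is zero},\\
u_j'=u_j&\text{otherwise}.
\end{array}
\]
If $u$ is a code, these tests hold exactly when the arc is enabled and $u'$ is the next code. On the start edge, primes refer to the initial location, and the tests are $u'=\frac1{10}(1,2^{-m},1,1)$. Finally, the start edge and every arc have the \emph{continuation test} $\out(\mu')\ge u_0'$.

Call this system $\mc B_m$. Let $\mc B'_m$ be obtained by replacing the continuation tests on the arcs into the halting location by $0\le0$. All these systems have the same graph and the same number of tests. Theorem~\ref{thm:red} therefore maps them to games with the same network, states and prior.

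Let $L\le\infty$ be the length of the run from $(m,0)$. Let $q_t$ be its location at time $t$, and let $s_t$ be the edge by which it enters $q_t$, with $s_0$ the start edge.

\emph{Every $0$-solution follows the run.} Let $B_t$ be the set of types at $q_t$ whose registers hold the code at time $t$ and which, if $t<L$, satisfy $\out(\mu)\ge1/10$. We claim that $\rho_{q_t}(B_t)>0$ for every finite $t\le L$, in any $0$-solution of either system.

For $t=0$, this follows from (B1)--(B3) on the start edge. Suppose that it holds for some $t<L$. Then $\int_{B_t}\mu_s\,d\rho_{q_t}>0$ for some arc $s$ leaving $q_t$. By (B2), $\gamma_s$ gives positive mass to the pairs $(\mu,\mu')$ with $\mu\in B_t$. By (B3), $s=s_{t+1}$, and $\mu'\in B_{t+1}$ for almost all these pairs. By (B2) at the head of $s$, $\rho_{q_{t+1}}(B_{t+1})>0$. This proves the claim.

The sets $B_t$ are disjoint, because they have different values of $u_3$. So any $0$-solution needs at least $L+1$ types. Moreover, if $L<\infty$, then $\gamma_{s_L}$ charges pairs with $u_0'=1/10$ and $\out(\mu')=0$. In that case $\mc B_m$ has no $0$-solution.

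\emph{The run gives a proper solution.} Let $\mu^t$ be the probability vector at $q_t$ that has the code at time $t$ in its registers, weight $1/10$ on $s_{t+1}$ if $t<L$, and the remaining weight on $s_t$. Then $\mu^t_{s_t}\ge1/2$. Set
\[
\omega_0=1,\qquad \alpha_t=\omega_t/\mu^t_{s_t},\qquad \omega_{t+1}=\alpha_t/10\le\omega_t/5 .
\]
Give $\mu^t$ the $\rho$-mass $\alpha_t$. On the start edge, put mass one on $\mu^0$. On $s_t$, for $t\ge1$, put mass $\omega_t$ on $(\mu^{t-1},\mu^t)$. On each register edge $s$ of $q_t$, put mass $\alpha_t\mu^t_s\le\omega_t/5$ on $\mu^t$.

Every edge other than the start edge receives total mass at most $\sum_{t\ge1}5^{-t}<1$, and all its tests have $\ell_0=0$. By Remark~\ref{rem:fill}, we obtain a proper solution of $\mc B'_m$. It uses finitely many types if $L<\infty$. If $L=\infty$, it also solves $\mc B_m$.

Now apply Theorem~\ref{thm:red} with $\varepsilon=0$. In the game of $\mc B_m$, the optimum is attainable if and only if $L=\infty$. This proves (i). In the game of $\mc B_m'$, it is always attainable, every policy that attains it has $|\mc M_1|+|\mc M_2|\ge L+1$, and a simple policy attains it if $L<\infty$. This proves (ii). It also proves (iii), since the lengths of the halting runs have no computable bound.
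\end{proof}

\begin{remark}
The intercepts in the proof of (i) are affine functions of the single number $2^{-m}$. If the set of intercepts with attainable optimum were semialgebraic, membership along this sequence would be eventually constant. So this set is not described by any finite Boolean combination of polynomial inequalities, even with real coefficients. For one fleet and affine delays, such a description exists by Theorem~\ref{thm:one} and quantifier elimination.
\end{remark}

\subsection{Hardness of approximation}
In the previous proof, step $t$ of the computation has probability exponentially small in $t$. One might therefore expect a small tolerance to remove the difficulty. The next result shows that it does not when the network grows.

\begin{theorem}\label{thm:pspace}
There is an absolute constant $c'$ such that the following holds for rational parallel games with $n$ links, $O(n)$ states and intercepts in $[0,n+3]$.
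\begin{itemize}
\item[(i)] It is PSPACE-hard to distinguish the games in which a simple policy attains the optimum from those in which every policy has excess greater than $n^{-c'}$.
\item[(ii)] For infinitely many $n$, there is a game in which a simple policy attains the optimum, but every policy with excess at most $n^{-c'}$ has $|\mc M_1|+|\mc M_2|\ge2^{\Omega(\sqrt n)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let bits $z_1,\dots,z_m$ be set in order. Each is marked as either \emph{random}, and set by a fair toss, or \emph{chosen}, and set by a player who sees the earlier bits. For $\mc Z\subseteq\{0,1\}^m$, let $\val(\mc Z)$ be the largest probability with which the player can achieve $z\in\mc Z$. When $\mc Z$ is the satisfying set of a given 3-CNF formula, it is PSPACE-hard to distinguish $\val(\mc Z)=1$ from $\val(\mc Z)\le1/2$. This follows from the public-coin, perfectly complete proof system for PSPACE \cite{Shamir}, by encoding the verifier's final check with auxiliary chosen bits; see also \cite{CFLS}. We may assume that no clause repeats a variable.

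\emph{The belief system.} There is one location at level $0$, with a pendant start edge. At each level $t=1,\dots,m$ there are two locations, $(t,0)$ and $(t,1)$. Arcs join every location to both locations of the next level. Every location has pendant register edges $0,\dots,m$, with weights $u_0,\dots,u_m$. Let $\inn(\mu)$ be the weight of a type on the incoming arcs, or on the start edge at level $0$. Let $o_\beta(\mu)$ be its weight on the outgoing arc to the location with bit $\beta$. With $h=1/(m+3)$, the tests are:
\begin{itemize}
\item on the start edge, $u_0'=h$;
\item on each arc into $(t,\beta)$, $u_j'=u_j$ for $j<t$, and $u_t'=\beta u_0$;
\item on each arc into level $m$, and for each clause, the sum of its literals is at least $u_0'$, where $z_j$ is read as $u_j'$ and its negation as $u_0'-u_j'$;
\item on register edge $0$ of each location at level $t<m$, the \emph{flow tests}: $o_0+o_1\ge\inn$ if $z_{t+1}$ is chosen, and $2o_\beta\ge\inn$ for both $\beta$ if it is random.
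\end{itemize}
The graph has $\Theta(m^2)$ vertices and edges. The number of tests is $O(m^2)$ plus at most four per clause. We associate each prefix $z=(z_1,\dots,z_t)$ with the location $(t,z_t)$, and the empty prefix with level $0$. We put $z_0=1$.

\emph{A winning strategy gives a proper solution.} Suppose that some strategy satisfies the formula with probability one, and let $\omega_z$ be the probability of the prefix $z$ under it. For each $z$ of length $t$ with $\omega_z>0$, define a probability vector $\mu^z$ as follows. Set $u_j=hz_j$ for $j\le t$, and $u_j=0$ for $j>t$. The remaining weight is at least $2h$. If $t=m$, put all of it on the edge by which $z$ arrives. If $t<m$, put half of it there, and divide the other half between the outgoing arcs in the proportions $\omega_{z\beta}/\omega_z$.

Give $\mu^z$ the $\rho$-mass $\omega_z/\inn(\mu^z)$. Put mass $\omega_{z\beta}$ on the pair $(\mu^z,\mu^{z\beta})$ on the corresponding arc, and define the measures on pendant edges by (B2). All tests hold, and the start edge has mass one. Every other edge has mass at most one, since $u_j\le h\le\inn(\mu^z)$. Remark~\ref{rem:fill} gives a proper solution with finitely many types.

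\emph{An approximate solution gives a good strategy.} Take an $\eta$-solution with $10(m+1)\eta<h$. For a prefix $z$ of length $t$, let $B_z$ be the set of types at its location such that
\[
|u_j-hz_j|\le(t+1)\eta\qquad\text{for }0\le j\le t .
\]
These sets are pairwise disjoint. By (B3), on the arc from the location of $z$ to that of $z\beta$, almost every pair with $\mu\in B_z$ has $\mu'\in B_{z\beta}$.

Let $\mc Z$ be the set of $z\in\{0,1\}^m$ such that $\gamma_s(\mu'\in B_z)>0$ for some arc $s$ into level $m$. Every $z\in\mc Z$ satisfies the formula. Indeed, if $z$ falsifies a clause, every type in $B_z$ violates its test by at least $h-7(m+1)\eta>\eta$.

Let $U(z)\in[0,1]$ be the least probability of ending outside $\mc Z$ when play starts from the prefix $z$. It equals $\min_\beta U(z\beta)$ before a chosen bit, and the average of $U(z0)$ and $U(z1)$ before a random bit. Writing $\rho$ for the measure at the relevant location, define
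\[
\Phi_t=\sum_{z\in\{0,1\}^t}U(z)\int_{B_z}\inn(\mu)\,d\rho(\mu).
\]
Conditions (B1)--(B3) on the start edge give $\Phi_0\ge(1-\val(\mc Z))(1-2\eta)$. Condition (B2) on the arcs into level $m$ gives $\Phi_m\le4\eta$.

We compare $\Phi_t$ with $\Phi_{t+1}$. Fix a location at level $t<m$, and let $B$ be the union of its sets $B_z$. On $B$ we have $u_0\ge h/2$. By (B1)--(B3) on register edge $0$, we get $\rho(B)\le4/h$, and the types in $B$ that violate a flow test by more than $\eta$ have $\rho$-mass at most $2\eta/h$. Every other type in $B_z$ satisfies
\[
U(z)\inn(\mu)\le\sum_\beta U(z\beta)\,o_\beta(\mu)+\eta .
\]
Since $\inn(\mu)\le2$ for all types, it follows that
\[
\Phi_t\le\sum_{z\in\{0,1\}^t}\sum_\beta U(z\beta)\int_{B_z}o_\beta\,d\rho+O(\eta/h).
\]
Condition (B2) extends from indicators to functions with values in $[0,1]$. Apply it at both ends of the at most four arcs between levels $t$ and $t+1$, with the function equal to $U(z\beta)$ on $B_z$ at the tail and on $B_{z\beta}$ at the head. This bounds the double sum by $\Phi_{t+1}+8\eta$. Summing over the levels gives $\Phi_0=O(m^2\eta)$. Hence $\val(\mc Z)>1/2$ whenever $m^2\eta$ is below a suitable absolute constant.

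Now take the game given by Theorem~\ref{thm:red}. It has $n\ge100m^2$ links and $O(n)$ states. For a large enough absolute constant $c'$, an excess of at most $n^{-c'}$ yields an $\eta$-solution to which the above applies. The formula then has value greater than $1/2$. Together with Theorem~\ref{thm:red}(i), this proves (i).

For (ii), let all bits be random and take no clauses, so that $n=\Theta(m^2)$. Then $\val(\mc Z)>1/2$ means $|\mc Z|>2^{m-1}$. The sets $B_z$ are disjoint, so the solution needs more than $2^{m-1}$ types. Thus $|\mc M_1|+|\mc M_2|>2^{m-1}$.
\end{proof}

\section{Conclusion}
With finitely many states, information design for one fleet and selfish users is a finite-dimensional problem. With two fleets and selfish users, attainability of the system optimum is undecidable, already on parallel links with unit slopes, and approximating the least cost to inverse-polynomial accuracy is PSPACE-hard. Equilibrium flows in these games are unique under every policy, so the difficulty lies entirely in choosing what the two coordinators believe.

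The hard instances use many links and strongly correlated free-flow times, including states in which all links but one are very slow. We do not know the smallest number of links for which the problem is undecidable, or whether it is decidable for independent free-flow times. The complexity of approximation within a fixed percentage, and the case of three or more fleets, also remain open.

\end{document}
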